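# TESTING THE STABILITY OF NASH EQUILIBRIUM ON SMALL COALITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-dimensional games with $\mathcal C^2$ costs and arbitrary closed convex strategy sets are considered. An equilibrium is called stable to second order if it is a strongly stable local Nash equilibrium of every game with the same quadratic expansion. This is shown to hold if and only if each agent satisfies the strong second-order condition and each coalition of at most four agents passes a pointwise test in which the constraints of all the other agents are linearized. Single agents can replace these coalitions if every agent, with one possible exception, has at most three variables or a directionally differentiable projection. Without that assumption, the replacement can give a wrong answer only if almost every small tilt splits the equilibrium into at least 120. These results correct and extend a linearization theorem of Rockafellar.

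**Keywords:** *Nash equilibrium, strong stability, variational inequalities, normal maps, branched coverings, Smith theory*

## 1 Introduction

An equilibrium is useful as a prediction only if it survives small changes in the data without splitting. For a single optimizing agent there is an exact second-order test for this. The question addressed here is how many agents must be examined together to get an exact test for a game.

Agent $k=1,\dots,N$, where $N\ge2$, chooses $x_k$ from a nonempty closed convex set $C_k\subset\mathbb R^{n_k}$. Its cost $f_k(p,x)$ is a $\mathcal C^2$ function of a parameter vector $p$ and of $x=(x_k,x_{-k})\in\mathbb R^n$. With $C=C_1\times\dots\times C_N$ and $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$, the *variational equilibria* under a tilt $v$ are the elements of
$$E^*(v,p)=\{x\mid v-F(p,x)\in N_C(x)\},\tag{1.1}$$
where $N_C$ is the normal cone mapping. We fix $\bar x\in E^*(0,\bar p)$ and put $H=\nabla_xF(\bar p,\bar x)$ and $\bar y=-F(\bar p,\bar x)$.

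**Definition 1.1** (strong stability, [20, Definition 3.3]). *The equilibrium $\bar x$ is strongly stable if it has a neighborhood $X=X_1\times\dots\times X_N$ such that, for $(v,p)$ near $(0,\bar p)$, the set $E^*(v,p)\cap X$ consists of one point $x$, this point is Lipschitz continuous in $(v,p)$, and each $x_k$ is the unique minimizer of $f_k(p,u,x_{-k})-v_k\cdot u$ over $u\in C_k\cap X_k$.*

The main theorem of Rockafellar [20, Theorem 3.4] asserts that strong stability is unaffected when the costs are replaced by their quadratic expansions. That statement needs an amendment. Take $C_1=C_2=\mathbb R$, $\bar x=0$, and
$$f_1=\pm x_1^4+x_1x_2,\qquad f_2=x_2^2+x_1x_2,$$
a variant of [5, Example 3.2]. The two games have the same expansion, and $H$ is nonsingular. With the plus sign $\bar x$ is strongly stable, but with the minus sign agent 1 is at a strict maximum. We therefore build the dependence on the expansion into the property to be characterized.

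**Definition 1.2** (stability to second order). *The equilibrium $\bar x$ is stable to second order if it is strongly stable for all $\mathcal C^2$ costs having the same first and second derivatives at $(\bar p,\bar x)$ as the $f_k$.*

Two ingredients enter the characterization. One is the *strong second-order condition* for agent $k$, stated with the limiting coderivative $D^*$:
$$w\cdot H_{kk}w+w\cdot u>0\quad\text{whenever } w\ne0,\ u\in D^*N_{C_k}(\bar x_k|\bar y_k)(w).\tag{1.2}$$
The other is Robinson's normal map. With $P_k$ the projection onto $C_k$ and $P=(P_1,\dots,P_N)$, let
$$G(z)=z+(H-I)P(z),\qquad \bar z=\bar x+\bar y.\tag{1.3}$$
The solutions of the linearization of (1.1) at $\bar p$ are the points $P(z)$ with $G(z)-G(\bar z)=v$. A Lipschitz mapping $G:\mathbb R^n\to\mathbb R^n$ will be called *invertible at* $\bar z$ if $|G(z)-G(z')|\ge c|z-z'|$ for some $c>0$ and all $z,z'$ near $\bar z$. By invariance of domain it then has a Lipschitz local inverse.

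**Theorem 1.3** (known implicit function results, [18], [15], [10]; see [20, Theorems 1.3, 2.5]).

(a) *$E^*$ has a single-valued Lipschitz localization at $(0,\bar p,\bar x)$ if and only if $G$ is invertible at $\bar z$.*

(b) *Condition (1.2) holds if and only if $\bar x_k$ is a tilt-stable local minimizer of $f_k(\bar p,\cdot,\bar x_{-k})$ on $C_k$. In that case $\bar x_k$ has a neighborhood in which, for all $(v_k,p,x_{-k})$ near $(0,\bar p,\bar x_{-k})$, the tilted problem of agent $k$ has exactly one stationary point, and that point is its unique minimizer there.*

Rockafellar left open the search for a pointwise criterion. For polyhedral sets he conjectured [20, Conjecture 3.5] that it consists of (1.2) and nonsingularity of $H$ on the critical subspace. Those conditions are not sufficient. They hold at $\bar x=0$ for $C_1=C_2=[0,\infty)$ and $f_k=\frac12x_k^2+2x_1x_2$, yet the tilt $(\varepsilon,\varepsilon)$ produces the equilibria $(\varepsilon,0)$ and $(0,\varepsilon)$.

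The correct polyhedral condition comes from Robinson [19]; see also [6]. Let $\mathcal J_k$ be the compact set of limits of Jacobians $\nabla P_k(z_k)$ as $z_k\to\bar z_k$ through points of differentiability. Let $\mathcal J$ consist of the block-diagonal matrices $B$ with $B_k\in\mathcal J_k$. For polyhedral sets, $G$ is invertible at $\bar z$ exactly when
$$\det(I+(H-I)B)\ \text{ is nonzero and has the same sign for all } B\in\mathcal J.\tag{1.4}$$

Exact criteria for games with finitely many smooth constraints are given by Diao, Dai and Zhang [5], and generalized games are treated in [22]. Ma and Sun [12] prove that invertibility is equivalent to the Aubin property for $\mathcal C^2$-cone reducible sets, and that this fails for general convex sets. Ouyang and Milzarek [14] give an Euler characteristic criterion for definable subdifferentials, which in our setting calls for symmetric $H$. For arbitrary sets there is Kummer's inverse function theorem [8], which involves the strict derivative of $P$ and thus the nonlinear behavior of all the agents at once. We will show that all but a few of them can be linearized.

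**Definition 1.4** (coalition test). *For a nonempty $K\subset\{1,\dots,N\}$ and $B\in\mathcal J$, let $G^{K,B}$ be obtained from (1.3) by replacing $P_j$ with $B_j$ for every $j\notin K$. The coalition $K$ passes if $G^{K,B}$ is invertible at $\bar z$ for every $B\in\mathcal J$.*

This is a pointwise condition. By [8], it says that $w=0$ whenever
$$w+(H-I)u=0,\qquad u_K\in D_*P_K(\bar z_K)(w_K),\qquad u_j\in\mathcal J_jw_j\ \ (j\notin K).$$
Here $D_*P_K(\bar z_K)(w_K)$ is the set of cluster points of $[P_K(z_K+tw_K)-P_K(z_K)]/t$ as $z_K\to\bar z_K$ and $t\downarrow0$.

The main result, Theorem 3.3, states that stability to second order is equivalent to (1.2) for every agent together with the test for every coalition of at most *four* agents. No further assumption is placed on the sets $C_k$. The theorem also gives conditions under which single agents suffice. That part is the gain when $N\le4$, and it covers arbitrary closed convex sets in dimension at most three. We do not know whether four is the best general bound.

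## 2 Branching of separable mappings

The normal map is a sum of terms, each depending on the variables of one agent. This section studies how such a sum can fail to be locally injective. Throughout, $n\ge2$ and balls are open unless stated otherwise.

**Definition 2.1** (coherence). *A mapping $G$ from a connected open set $\Omega\subset\mathbb R^n$ to $\mathbb R^n$ is coherent, with constants $L,\delta>0$, if it is locally $L$-Lipschitz and either $\det\nabla G\ge\delta$ almost everywhere or $\det\nabla G\le-\delta$ almost everywhere.*

Up to a reflection, these are the mappings of bounded length distortion of Martio and Väisälä [13]. They are quasiregular, so the theory of Reshetnyak, Černavskii, Martio, Rickman and Väisälä applies.

**Theorem 2.2** (known properties, [17, Sections I.4, III.5], [13], [7]). *Let $G$ be coherent.*

(a) *$G$ is open and has discrete fibers. Its local degrees are nonzero and of one sign; their absolute value is the index $i(z,G)$. If $G$ maps an open set properly onto a ball or onto $\mathbb R^n$, the indices in every fiber have the same sum, called the degree. Every $z$ has arbitrarily small connected open neighborhoods, called normal, that are mapped properly onto balls with degree $i(z,G)$.*

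(b) *The index is upper semicontinuous, and it equals 1 exactly where $G$ is locally injective. The branch set $Z(G)=\{z\mid i(z,G)\ge2\}$ is relatively closed and Lebesgue null. It has topological dimension at most $n-2$ and disconnects no connected open set. It has positive $(n-2)$-dimensional Hausdorff measure in every open set that meets it.*

(c) *There are $c,\theta>0$, depending only on $n,L,\delta$, such that for each $z$ one has $|G(z')-G(z)|\ge c|z'-z|$ for all $z'$ near $z$. If a ball of radius $\rho$ in $\Omega$ misses $Z(G)$, this inequality holds for all pairs in the concentric ball of radius $\theta\rho$.*

**Lemma 2.3** (comparison and limits).

(a) *Let $G,\tilde G$ be coherent, with $c$ as above for $G$. If*
$$|\tilde G(\tilde z+w)-\tilde G(\tilde z)-G(z+w)+G(z)|\le\tfrac c2|w|\quad\text{for all small } w,$$
*then $i(\tilde z,\tilde G)=i(z,G)$. In particular, the index at a point is constant along a path of coherent mappings that is continuous in the Lipschitz seminorm.*

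(b) *Let coherent mappings $G^\nu$ with common constants converge locally uniformly to $\Phi$. Then $\Phi$ is coherent with those constants, and $i(w,\Phi)\ge\limsup i(w^\nu,G^\nu)$ whenever $w^\nu\to w$. Every branch point of $\Phi$ is a limit of branch points of the $G^\nu$.*

**Proof.** For (a), use the linear homotopy and Theorem 2.2(c). In (b), coherence follows from the weak continuity of Jacobian determinants. Take a closed ball around $w$ containing no other preimage of $\Phi(w)$. For large $\nu$, the Brouwer degree of $G^\nu$ on this ball at $G^\nu(w^\nu)$ is $\pm i(w,\Phi)$, which gives the inequality. If infinitely many $G^\nu$ have no branch point in a fixed ball around $w$, Theorem 2.2(c) makes $\Phi$ injective near $w$. $\square$

Call $G$ *separable* if $G(z)=\sum_{k=1}^mG_k(z_k)$ with Lipschitz mappings $G_k:\mathbb R^{n_k}\to\mathbb R^n$ and $n=\sum n_k$. The aim of this section is the following result.

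**Theorem 2.4** (branching with thin projections). *Let $m\ge2$, and let $G$ be separable and coherent on a product of balls $O=O_1\times\dots\times O_m$, with nonempty branch set $Z\subset O$. Suppose that*

(A1) *the projection of $Z$ on each $\mathbb R^{n_k}$ is Lebesgue null;*

(A2) *for some $c_0>0$, $|G(z)-G(z')|\ge c_0|z-z'|$ whenever $z,z'\in O$ agree in at least one block.*

*Then $m\le4$, every $n_k\ge4$, every branch point has index at least 120, and no $G_k$ is directionally differentiable throughout $O_k$.*

Three lemmas prepare the proof. The first is close in spirit to the theorem of Aaltonen and Pankka [1] that a branch set of codimension greater than two has perfect local monodromy. The numbers 4 and 120 are those of an example recalled there, the double suspension of the universal covering of the Poincaré homology sphere.

We write $H_c^*$ for Alexander–Spanier cohomology with compact supports. Coefficients are integers unless indicated. Alexander duality is used in the form
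$$H_q(V\setminus A)\cong H_c^{n-q-1}(A),\qquad q\ge1,\tag{2.1}$$
for $A$ relatively closed in an open convex set $V\subset\mathbb R^n$. It is natural under inclusions of open sets and also holds mod 2.

**Lemma 2.5** (simply connected complements). *Let $G$ be coherent on $U_0$, and let all points of its branch set $Z$ have index $d$. Let $U_0\supset D_1\supset U_1\supset D_2\supset U_2\supset\cdots$ be connected open sets with a branch point in common. Suppose that each $U_j$ is mapped properly, with degree $d$, onto a ball or onto $\mathbb R^n$, and that each $D_j$ is convex with $D_j\setminus Z$ simply connected. Then*

(a) *$d\ge120$;*

(b) *the sets $D_j\setminus Z$ are not all 3-connected;*

(c) *for every continuous $h:U_0\to\mathbb R^3$ there are $z\ne z'$ with $G(z)=G(z')$ and $h(z)=h(z')$.*

**Proof.** *A group action.* Put $X_j=U_j\setminus Z$ and $Y_j=G(X_j)$. Counting indices shows that $U_j=U_0\cap G^{-1}(G(U_j))$ and that each branch point is alone in its fiber. Hence $G$ maps $Z\cap U_j$ homeomorphically onto $G(U_j)\setminus Y_j$, and $X_j\to Y_j$ is a connected covering with $d\ge2$ sheets.

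Since $D_1\setminus Z$ is simply connected, the restriction of $G$ to it has $d$ lifts to $X_0$. They restrict to deck transformations of $X_1$, which therefore form a group $\Gamma$ of order $d$. We have $Y_j=X_j/\Gamma$ for $j\ge1$. Extend each deck transformation by the identity on $Z\cap U_1$. The extension is continuous, because $G$ is proper and branch points are alone in their fibers. So $\Gamma$ acts on $U_1$, preserving orientation, and every nontrivial subgroup has the fixed set $Z\cap U_1$.

Borel's formula [2, Chapter XIII] states that, at a fixed point of an elementary abelian $p$-group acting on an $n$-manifold,
$$n-r=\sum_\Lambda\,(r(\Lambda)-r).$$
Here $\Lambda$ runs over the subgroups of index $p$, and $r$ and $r(\Lambda)$ are the mod $p$ cohomological dimensions of the fixed components of the group and of $\Lambda$ at that point. A subgroup $\mathbb Z_p\times\mathbb Z_p$ of $\Gamma$ would give $r=n$, contrary to $\dim Z\le n-2$. So there is no such subgroup. The Sylow subgroups of $\Gamma$ are then cyclic or generalized quaternion [4, Section VI.9].

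*Homology of the group.* We claim that $H_q(\Gamma)=0$ if $q\ge1$ and all the sets $D_j\setminus Z$ are $q$-connected. By (2.1), the map $H_q(Y_2)\to H_q(Y_1)$ factors through
$$H_c^{n-q-1}(Z\cap D_2)\cong H_q(D_2\setminus Z)=0.$$
Let $E\Gamma$ be a contractible free $\Gamma$-complex, with quotient $B\Gamma$. Map its vertices equivariantly into $X_{q+2}$. Each inclusion $X_{j+1}\subset X_j$ factors through $D_{j+1}\setminus Z$, so this map extends equivariantly, one skeleton at a time, to a map from the $q$-skeleton into $X_2$. Passing to quotients and adding the classifying map of the covering gives
$$B\Gamma^{(q)}\to Y_2\to Y_1\to B\Gamma.$$
This composite is homotopic to the inclusion, so it is surjective on $H_q$. It is also zero on $H_q$, and the claim follows.

With $q=1$, the claim says that $\Gamma$ is perfect. The only nontrivial perfect group of order below 120 is $A_5$, which contains $\mathbb Z_2\times\mathbb Z_2$. This proves (a).

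By Burnside's theorem, a cyclic Sylow subgroup for the least prime dividing $d$ has a normal complement. That is impossible in a perfect group. Hence $d$ is even and the Sylow 2-subgroups are generalized quaternion. By Swan's theorem [21], the 2-primary Tate cohomology of such a group has period 4. Thus $H_3(\Gamma)=\hat H^{-4}(\Gamma)$ has the same 2-primary part as $\hat H^0(\Gamma)=\mathbb Z_d$, and is nonzero. The claim with $q=3$ now gives (b).

*A coincidence.* Take an involution $T\in\Gamma$. The components of its fixed set are mod 2 cohomology manifolds and are open in that set [2, Chapter V]. They have even codimension because $T$ preserves orientation [3]. Codimension 0 is excluded by $\dim Z\le n-2$. A component of codimension 2 meeting $D_2$ would make $H_c^{n-2}(Z\cap D_2;\mathbb Z_2)$ nonzero, contrary to (2.1) and simple connectivity. So the codimension is at least 4 in $D_2$, and (2.1) gives $H_2(D_j\setminus Z;\mathbb Z_2)=0$ for $j\ge2$.

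Starting from a point $c_0\in X_4$, we can therefore choose mod 2 singular $l$-chains $c_l$ in $X_{4-l}$ with
$$\partial c_l=c_{l-1}+Tc_{l-1},\qquad l=1,2,3.$$
As in the homological proof of the Borsuk–Ulam theorem, $c_3$ projects to a cycle in $X_1/T$ on which the cube of the class of the double covering is nonzero. Consequently there is no equivariant map from $X_1$ to the antipodal sphere $S^2$. Hence $h(z)-h(Tz)$ vanishes at some $z\in X_1$, which proves (c). $\square$

For $m\ge3$, simple connectivity will follow directly from (A1). For $m=2$ we must first magnify. Put
$$G_{z,t}(w)=[G(z+tw)-G(z)]/t.$$
A *blow-up* at $z$ is a locally uniform limit of $G_{z,t_\nu}$ with $t_\nu\downarrow0$. Each blow-up is separable, $\Phi=\sum\Phi_k$ with $\Phi_k(0)=0$, and is coherent on $\mathbb R^n$. The blow-ups at $z$ form a compact connected set, being the cluster points of a continuous curve in a compact metric space. Part (a) below is a Baire category version of Preiss's principle that tangents of tangents are tangents [16].

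**Lemma 2.6** (generic blow-ups). *Under the assumptions of Theorem 2.4, every nonempty relatively open subset of $Z$ contains a point $z$ whose set $\mathcal T$ of blow-ups has the following properties.*

(a) *Every limit of $G_{y^\nu,t_\nu}$ with $y^\nu\in Z$, $y^\nu\to z$ and $t_\nu\downarrow0$ belongs to $\mathcal T$.*

(b) *For every $\Phi\in\mathcal T$, one has $Z(\Phi)=Z_1\times\dots\times Z_m$ with closed sets $Z_k\ni0$.*

(c) *For each $k$, some $\Phi\in\mathcal T$ has $Z_k\ne\mathbb R^{n_k}$.*

**Proof.** (a) Let $\mathcal U$ run through a countable base for the topology of locally uniform convergence. The sets
$$A(\mathcal U,j)=\{y\in Z\mid G_{y,t}\in\mathcal U\text{ for some }t\in(0,1/j)\}$$
are open in $Z$, so their relative boundaries are nowhere dense. By Baire's theorem we can choose $z$ on none of these boundaries. If a limit as in (a) lies in $\mathcal U$, then for every $j$ the point $z$ is in the closure of $A(\mathcal U,j)$, hence in $A(\mathcal U,j)$ itself. The limit is therefore a blow-up at $z$.

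(b) By Lemma 2.3(a), $z$ is a branch point of $\sum s_kG_k$ for all positive $s_1,\dots,s_m$. So for *independent* scales $t_k>0$, the mapping
$$w\mapsto\sum_k[G_k(z_k+t_kw_k)-G_k(z_k)]/t_k$$
is branched at 0. These mappings have the same coherence constants as $G$. By Lemma 2.3(b), the mapping $w\mapsto\sum_k\Psi^k_k(w_k)$ is branched at 0 for any $\Psi^1,\dots,\Psi^m\in\mathcal T$. In particular, $0\in Z(\Phi)$.

Now let $w^1,\dots,w^m\in Z(\Phi)$. Each is a limit of rescaled branch points of $G$, so (a) shows that $\Psi^k=\Phi(w^k+\cdot)-\Phi(w^k)$ is in $\mathcal T$. Hence $(w^1_1,\dots,w^m_m)\in Z(\Phi)$, and $Z(\Phi)$ is a product.

(c) Choose $u^\nu\to z_k$ outside the $k$th projection of $Z$, and let $\rho_\nu=|u^\nu-z_k|$. Let $y^\nu$ minimize
$$|y_k-u^\nu|+\sqrt{\rho_\nu}\,|y-z|$$
over the points $y\in Z$ in a fixed small closed ball around $z$. Comparison with $y=z$ gives $|y^\nu-z|\le\sqrt{\rho_\nu}$. Write $u^\nu-y^\nu_k=r_\nu e^\nu$ with $r_\nu>0$ and $|e^\nu|=1$, and put $t_\nu=r_\nu/\nu$. For bounded $w$ with $y^\nu+t_\nu w\in Z$, and large $\nu$, minimality gives
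$$|w_k-\nu e^\nu|-\nu\ge-\sqrt{\rho_\nu}\,|w|.$$
Along a subsequence, $e^\nu\to e$ and $G_{y^\nu,t_\nu}\to\Phi$, with $\Phi\in\mathcal T$ by (a). By Lemma 2.3(b), every $w\in Z(\Phi)$ satisfies $e\cdot w_k\le0$. $\square$

A coherent piecewise linear map of the plane with four sectors cannot wind twice around the origin [9]. The next lemma is a counterpart in which the two axes are replaced by arbitrary separating sets.

**Lemma 2.7** (two separating factors are impossible). *Let $\Phi(a,b)=\Phi_1(a)+\Phi_2(b)$ and $\Phi^-(a,b)=\Phi_1(a)-\Phi_2(b)$ be coherent and proper on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. Suppose both have the nonempty branch set $Z=Z_1\times Z_2$, and that for both mappings each branch point is alone in its fiber. Then the sets $\mathbb R^{n_1}\setminus Z_1$ and $\mathbb R^{n_2}\setminus Z_2$ cannot both have more than one component.*

**Proof.** Let $X=\mathbb R^n\setminus Z$, let $Y=\Phi(X)$, and let $d\ge2$ be the degree of $\Phi$. Define
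$$W=\{(a,b,a',b')\mid \Phi(a,b)=\Phi(a',b'),\ (a,b)\ne(a',b')\}.$$
The equation can also be written as $\Phi^-(a,b')=\Phi^-(a',b)$. Hence each of the four projections to $(a,b)$, $(a',b')$, $(a,b')$ and $(a',b)$ is a finite covering $W\to X$. Each is locally bi-Lipschitz by Theorem 2.2(c).

*Step 1: on $W$, if $b\in Z_2$, then $a$ and $a'$ lie in the same component of $\mathbb R^{n_1}\setminus Z_1$.*

Neither $a$ nor $a'$ is in $Z_1$, since $(a,b),(a',b)\in X$. Regard $(a',b')$ locally as a function of $(a,b)$. Differentiating the equation gives, almost everywhere,
$$\det\frac{\partial a'}{\partial a}=\frac{\det\nabla\Phi(a,b')}{\det\nabla\Phi(a',b')}>0.$$
So the local homeomorphism $(a,b)\mapsto(a',b)$ preserves orientation. Its restriction $a\mapsto a'$ to any fixed $b$ has the same local degree, and therefore preserves orientation too.

Fix $b\in Z_2$, and suppose that for two different components $U,U'$ the set
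$$W'=\{(a,a',b')\mid\Phi(a,b)=\Phi(a',b'),\ a\in U,\ a'\in U'\}$$
is nonempty. The projections $\pi$ to $a$ and $\pi'$ to $a'$ make $W'$ a finite covering of $U$ and of $U'$, and they induce the same orientation on it. The set $W'\cup\{(a,a,b)\mid a\in Z_1\}$ is closed. On this set $\pi$ and $\pi'$ are proper, and both restrict to the identity on the added copy of $Z_1$.

Let $\xi\in H_c^{n_1}(\mathbb R^{n_1}\setminus Z_1)$ be the positive generator for $U$ minus that for $U'$. Its image in $H_c^{n_1}(\mathbb R^{n_1})$ is zero, so it is the coboundary of a class in $H_c^{n_1-1}(Z_1)$. Naturality gives $\pi^*\xi=\pi'^*\xi$ in $H_c^{n_1}(W')$. But on each component of $W'$ the first class is positive and the second is negative. This proves Step 1. By symmetry, it also holds with $b'$ in place of $b$, and with the two blocks interchanged.

*Step 2: signs in a fiber.* Suppose both complements have more than one component. Let $\sigma_k=\pm\operatorname{dist}(\cdot,Z_k)$, with the plus sign on one component and the minus sign on the others. Then $\sigma(a,b)=(\sigma_1(a),\sigma_2(b))$ maps $X$ continuously into $\mathbb R^2\setminus\{0\}$. On $W$ put
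$$\alpha=\sigma_1(a)\sigma_1(a'),\qquad\beta=\sigma_2(b)\sigma_2(b').$$
By Step 1, $\beta=0$ implies $\alpha>0$, and $\alpha=0$ implies $\beta>0$. So the set $\{\alpha\le0,\ \beta\le0\}$ equals $\{\alpha<0,\ \beta<0\}$ and is open and closed in $W$. Its projection to $(a,b)$ is open and closed in the connected set $X$, and omits the points with $b\in Z_2$. It is therefore empty.

Thus any two points of a fiber in $X$ share a strict sign of $\sigma_1$ or a strict sign of $\sigma_2$. It follows that one of $\sigma_1,\sigma_2$ has a single strict sign on the whole fiber. Indeed, if two points do not share a strict sign of $\sigma_1$, they share one of $\sigma_2$. A third point cannot share a strict sign of $\sigma_1$ with both, so it has that same sign of $\sigma_2$.

The sum $\tau(y)=\sum_{\Phi(z)=y}\sigma(z)$ is continuous on $Y$. By what was just shown, the segment from $\sigma(z)$ to $\tau(\Phi(z))$ avoids 0. So $\sigma$ and $\tau\circ\Phi$ are homotopic as maps into $\mathbb R^2\setminus\{0\}$.

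*Step 3: divisibility.* The coboundary $H_c^{n-2}(Z)\to H_c^{n-1}(X)$ is onto, since $H_c^{n-1}(\mathbb R^n)=0$. Because $\Phi$ maps $Z$ homeomorphically onto $\mathbb R^n\setminus Y$, naturality shows that $\Phi^*:H_c^{n-1}(Y)\to H_c^{n-1}(X)$ is onto. By Poincaré duality, every class in $H_1(X)$ is the transfer of a class in $H_1(Y)$. Hence $\Phi_*H_1(X)\subset d\,H_1(Y)$. By Step 2, the winding number of $\sigma$ along every loop in $X$ is divisible by $d$.

Now choose $a^\pm,b^\pm$ at which $\sigma_1,\sigma_2$ have the indicated strict signs. The boundary of the rectangle $[a^-,a^+]\times[b^-,b^+]$ lies in $X$, and $\sigma$ winds once along it. This contradicts $d\ge2$. $\square$

**Proof of Theorem 2.4.** Let $d$ be the least index on $Z$. The set $Z^0$ of points with index $d$ is relatively open in $Z$.

*The case $m\ge3$.* We show that $D\setminus Z$ is $(m-2)$-connected for every ball $D\subset O$. A map into $D\setminus Z$ from a sphere of dimension at most $m-2$ extends to a map $g=(g_1,\dots,g_m)$ from the disk into $D$. Triangulate the disk finely. For each simplex $s$, let $\lambda_s$ be the barycentric coordinate of its barycenter in the barycentric subdivision. At every point some $\lambda_s\ge1/m$, and at most one simplex of each dimension has $\lambda_s>0$.

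For $\dim s=k-1$, choose $u_s$ outside the $k$th projection of $Z$ and close to the value of $g_k$ at the barycenter of $s$. Replace $g_k$ by
$$g_k+\sum_{\dim s=k-1}\min\{1,m\lambda_s\}\,(u_s-g_k).$$
The new map is uniformly as close to $g$ as we wish. It avoids $Z$, since at each point one of its blocks equals some $u_s$. On the boundary sphere it is homotopic to $g$ within $D\setminus Z$. This proves the asserted connectivity.

Apply Lemma 2.5 to alternating normal neighborhoods and balls around a point of $Z^0$. Part (a) gives $d\ge120$, and part (b) gives $m\le4$. If some $n_k\le3$, part (c) with $h(z)=z_k$ contradicts (A2).

*The case $m=2$.* The mapping $G^-=G_1-G_2$ is coherent. By the rewriting used in Lemma 2.7, it is injective on a product set exactly when $G$ is. It therefore has the same branch set $Z$. Let $d^-$ be its least index on $Z^0$. Choose $z$ as in Lemma 2.6 within the relatively open part of $Z^0$ where that index is attained.

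Let $\Phi\in\mathcal T$. By Theorem 2.2(c), $|\Phi(w)|\ge c|w|$. So $\Phi$ is proper, and uniform convergence on the unit ball shows that its degree is $d$. By Lemma 2.3(b), each of its branch points has index at least $d$ and is therefore alone in its fiber. The same holds for $\Phi^-$ with $d^-$, and $Z(\Phi^-)=Z(\Phi)$.

For $k=1,2$, let $\mathcal T^k$ consist of the $\Phi\in\mathcal T$ with $Z_k=\mathbb R^{n_k}$. These sets are closed by Lemma 2.3(b), and disjoint because branch sets are null. Neither is all of $\mathcal T$, by Lemma 2.6(c). Since $\mathcal T$ is connected, some $\Phi$ belongs to neither.

For this $\Phi$, both sets $\mathbb R^{n_k}\setminus Z_k$ are nonempty, and Lemma 2.7 shows that one of them is connected. The complement of $Z_1\times Z_2$ is homotopy equivalent to their join, and hence is simply connected. Apply Lemma 2.5 to $\Phi$ with $U_j=D_j=\mathbb R^n$. It gives $d\ge120$. Since (A2) passes to $\Phi$, it also gives $n_1,n_2\ge4$.

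*Directional differentiability.* Let $m\ge2$, and suppose $G_k$ is directionally differentiable on $O_k$. Take $z$ as in Lemma 2.6 and put $\varphi=G_k'(z_k;\cdot)$, so that $\Phi_k=\varphi$ for all $\Phi\in\mathcal T$. By positive homogeneity,
$$M=\{e\mid\varphi(w+e)=\varphi(w)+\varphi(e)\text{ for all }w\}$$
is a subspace. Such subspaces of linearity are studied in [11].

Let $y^\nu,\tilde y^\nu\to z$ in $Z$, with $t_\nu=|\tilde y^\nu_k-y^\nu_k|>0$. By Lemma 2.6(a), the $k$th terms of both $G_{y^\nu,t_\nu}$ and $G_{\tilde y^\nu,t_\nu}$ tend to $\varphi$. So every cluster point of $(\tilde y^\nu_k-y^\nu_k)/t_\nu$ lies in $M$. Hence the $k$th blocks of the branch points near $z$ lie on a Lipschitz graph over a subset of $M$. Any other block lies in a null set, by (A1). If $M$ had codimension at least 2, then $Z$ would have zero $(n-2)$-dimensional measure near $z$, contrary to Theorem 2.2(b).

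Thus $\varphi$ coincides with linear maps $A^\pm$ on two opposite half-spaces, and $A^+-A^-$ has rank at most one. Determinants are affine along rank-one segments. For any $\Phi\in\mathcal T$, replacing $\varphi$ by $(1-t)\varphi+tA^\pm$, $0\le t\le1$, therefore preserves coherence. By Lemma 2.3(a), the two mappings obtained at $t=1$ are branched at 0, and hence along the whole $k$th coordinate subspace. They agree with $\Phi$ over the respective half-spaces, so the closed set $Z_k$ is all of $\mathbb R^{n_k}$. This holds for every $\Phi\in\mathcal T$, contradicting Lemma 2.6(c). $\square$

## 3 Application to equilibrium stability

We return to the normal map (1.3) and deal first with variational equilibrium. Call agent $k$ *ordinary* if $n_k\le3$, or if $P_k$ is directionally differentiable at every point near $\bar z_k$. The second alternative holds, for instance, whenever $C_k$ is semialgebraic.

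**Theorem 3.1** (coalition test for variational equilibrium). *The mapping $E^*$ has a single-valued Lipschitz localization at $(0,\bar p,\bar x)$ if and only if every coalition of at most four agents passes. If every single agent passes but there is no such localization, then*

(a) *at least two agents are not ordinary;*

(b) *for every neighborhood $X$ of $\bar x$, the set $E^*(v,\bar p)\cap X$ has at least 120 points for almost every $v$ near 0.*

**Proof.** By Theorem 1.3(a), the issue is the invertibility of $G$ at $\bar z$. Near a point of invertibility, Jacobian determinants have one sign and are bounded away from 0. So invertibility of $G$ implies (1.4). Condition (1.4) also holds if every single agent passes, since the determinant is then nonzero and keeps its sign when one block of $B$ is changed. We may thus assume (1.4), which makes $G$ and every $G^{K,B}$ coherent near $\bar z$.

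Given $K$ and $B$, choose $z^\nu\to\bar z$ with $z_k^\nu=\bar z_k$ for $k\in K$ and $\nabla P_j(z^\nu_j)\to B_j$ for $j\notin K$. For large $\nu$, Lemma 2.3(a) and upper semicontinuity give
$$i(\bar z,G^{K,B})=i(z^\nu,G)\le i(\bar z,G).\tag{3.1}$$
By Theorem 2.2, index 1 is equivalent to invertibility. Hence every coalition passes if $G$ is invertible at $\bar z$.

Suppose now that every single agent passes but $G$ is not invertible at $\bar z$. Then the coalition of all agents fails. Let $K$ be a failing coalition that is minimal under inclusion, so that $|K|\ge2$. Fix $B$ for which $G^{K,B}$ is branched at $\bar z$.

Let $k\in K$, and let $B'$ differ from $B$ only in block $k$. By minimality, $G^{K\setminus\{k\},B'}$ is invertible at $\bar z$ for every $B'_k\in\mathcal J_k$. A lower Lipschitz bound survives small changes in $B_k'$. By compactness, there is one neighborhood of $\bar z$ on which these mappings satisfy a common lower bound for all matrices $B_k'$ near $\mathcal J_k$. If $z$ is near $\bar z$ and $P_k$ is differentiable at $z_k$, take $B_k'=\nabla P_k(z_k)$. Lemma 2.3(a) then gives
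$$i(z,G^{K,B})=i(z,G^{K\setminus\{k\},B'})=1.\tag{3.2}$$

Next we eliminate the linear variables. Write $G^{K,B}(z)=\sum_{k\in K}G_k(z_k)+Az_{-K}$, where $A$ is injective by coherence. Choose a linear map $Q$ onto the space of $z_K$ whose kernel is the range of $A$, and put
$$\hat G(z_K)=\sum_{k\in K}QG_k(z_k).$$
Up to a linear isomorphism of the range and a bi-Lipschitz shear in $z_{-K}$, the mapping $G^{K,B}$ is the product of $\hat G$ with an identity mapping. So $\hat G$ is coherent near $\bar z_K$ and has the same indices as $G^{K,B}$.

On a small product of balls, $\hat G$ satisfies (A1) by (3.2) and Rademacher's theorem. The same elimination applied to $G^{K\setminus\{k\},B}$ shows that $\hat G$ becomes invertible when its $k$th term is replaced by a linear one. This gives (A2).

Theorem 2.4 now shows that $|K|\le4$, which completes the equivalence. It also shows that no member of $K$ is ordinary, which is (a). Together with (3.1), it gives $i(\bar z,G)\ge120$.

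For (b), consider $\tilde G(z)=F(\bar p,P(z))+z-P(z)$. It is coherent near $\bar z$ by (1.4), and it differs from $G(z)-G(\bar z)$ by $o(|z-\bar z|)$. Hence $i(\bar z,\tilde G)\ge120$. Take a normal neighborhood $U$ of $\bar z$ with $P(U)\subset X$. The image of the branch set is null, so almost every $v\in\tilde G(U)$ has at least 120 preimages $z\in U$. Each gives an equilibrium $x=P(z)$. These equilibria are distinct, because $z=x+v-F(\bar p,x)$. $\square$

Local optimality is brought in by the following corrected form of [20, Theorem 3.4].

**Theorem 3.2** (linearization with local optimality). *The equilibrium $\bar x$ is stable to second order if and only if $G$ is invertible at $\bar z$ and (1.2) holds for every agent.*

**Proof.** Both conditions involve the costs only through $\bar y$ and $H$. If they hold, Theorem 1.3(a) supplies the Lipschitz localization for any costs with these data. After the neighborhoods are shrunk, Theorem 1.3(b) makes each component of that localization the unique local minimizer required in Definition 1.1.

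Conversely, assume stability to second order. Then $G$ is invertible by Theorem 1.3(a). Fix $k$, and let $g=f_k(\bar p,\cdot,\bar x_{-k})$ and $T=\nabla g+N_{C_k}$. For $(u,q)\in\operatorname{gph}T$ near $(\bar x_k,0)$, put
$$x=(u,\bar x_{-k}),\qquad v_k=q,\qquad v_j=F_j(\bar p,x)-F_j(\bar p,\bar x)\quad(j\ne k).$$
Then $v$ is small and $x\in E^*(v,\bar p)$. By strong stability, $u$ minimizes $g(u')-q\cdot u'$ over $u'\in C_k\cap X_k$. Adding two such minimality inequalities shows that $T$ is monotone near $(\bar x_k,0)$. The same is true of $T-\nabla\eta$ for every $\mathcal C^2$ function $\eta$ whose gradient and Hessian vanish at $\bar x_k$.

We claim that $T$ is strongly monotone near $(\bar x_k,0)$. Otherwise there are graph points $(u_\nu,q_\nu)$ and $(u'_\nu,q'_\nu)$ tending to $(\bar x_k,0)$ with
$$(q_\nu-q_\nu')\cdot(u_\nu-u_\nu')<|u_\nu-u_\nu'|^2/\nu.\tag{3.3}$$
We may assume that $r_\nu=\max\{|u_\nu-\bar x_k|,|u'_\nu-\bar x_k|\}$ decreases strictly. Choose a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r_\nu/4)=8/\nu$. Let
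$$\eta(u)=\chi(|u-\bar x_k|),\qquad\chi''=\omega,\qquad\chi(0)=\chi'(0)=0.$$
At distance $r$ from $\bar x_k$, the eigenvalues of $\nabla^2\eta$ lie between $\omega(r/2)/2$ and $\omega(r)$. So $\eta$ is convex and $\mathcal C^2$, with zero gradient and Hessian at $\bar x_k$.

At least a quarter of the segment $[u_\nu,u'_\nu]$ is at distance $r_\nu/2$ or more from $\bar x_k$. Therefore
$$(\nabla\eta(u_\nu)-\nabla\eta(u'_\nu))\cdot(u_\nu-u'_\nu)\ge|u_\nu-u_\nu'|^2/\nu.$$
With (3.3), this contradicts the local monotonicity of $T-\nabla\eta$, and the claim is proved.

On a small closed ball, $\bar x_k$ is the unique minimizer of $g$ over $C_k$. The minimizers $u$ there under a tilt $q$ consequently tend to $\bar x_k$ as $q\to0$, and they satisfy $q\in T(u)$ for small $q$. Strong monotonicity makes them unique and Lipschitz continuous in $q$. This is tilt stability, and (1.2) follows from Theorem 1.3(b). $\square$

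**Theorem 3.3** (pointwise criterion for stable local Nash equilibrium). *Let the costs be $\mathcal C^2$, let the $C_k$ be any nonempty closed convex sets, and let $\bar x\in E^*(0,\bar p)$. Then $\bar x$ is stable to second order if and only if (1.2) holds for every agent and every coalition of at most four agents passes.*

*The coalitions can be restricted to single agents under either of these assumptions:*

(a) *all agents, with at most one exception, are ordinary;*

(b) *for some neighborhood $X$ of $\bar x$ and all $v$ near 0, the set $E^*(v,\bar p)\cap X$ has fewer than 120 points.*

**Proof.** Combine Theorems 3.1 and 3.2 by means of Theorem 1.3(a). $\square$

One cannot go further and linearize every agent. The following game version of the phenomenon found in [12, Section 5] shows this.

**Example 3.4** (determinants alone do not suffice). For $u\in\mathbb R^2$ with polar coordinates $(r,\theta)$, let $\psi(u)=r^2\cos3\theta$. In the polar frame,
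$$\nabla^2\psi=\begin{pmatrix}2\cos3\theta&-3\sin3\theta\\-3\sin3\theta&-7\cos3\theta\end{pmatrix},$$
which has norm below 8 and determinant at most $-9$. So $g(u)=5|u|^2+\psi(u)$ is strongly convex with Lipschitz gradient. Let $x_1=(u,t)\in C_1=\operatorname{epi}g$ and $x_2\in C_2=\mathbb R^2$, with
$$f_1=t+u\cdot x_2,\qquad f_2=\tfrac12|x_2|^2+10\,u\cdot x_2,\qquad\bar x=0.$$

Both agents have tilt-stable minima, so (1.2) holds. Near $\bar z_1=(0,-1)$, the projection $P_1$ sends $(u+\lambda\nabla g(u),\,g(u)-\lambda)$ to $(u,g(u))$. The matrices in $\mathcal J_1$ are therefore $\operatorname{diag}((11I+S)^{-1},0)$, with $S$ a limiting Hessian of $\psi$ at 0. The determinant in (1.4) equals $\det S/\det(11I+S)<0$, so (1.4) holds too.

However, under a tilt $q$ of the variable $u$ alone, the equilibrium conditions reduce to $\nabla\psi(u)=q$. Since $\nabla\psi$ is even, $u$ and $-u$ give two equilibria for the same tilt. The equilibrium is not strongly stable.

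The least coalition size that makes the first assertion of Theorem 3.3 true for all games is thus between one and four. Its exact value remains undetermined.

**Question 3.5** (single agents in general). *Is there a game in which every single agent passes but some larger coalition fails?*

By Theorem 3.1, such a game would need two agents who each have at least four variables and a projection that is not directionally differentiable. Its equilibrium would also have to split into at least 120 under almost every small tilt.

## References

[1] AALTONEN, M., AND PANKKA, P., “Local monodromy of branched covers and dimension of the branch set,” *Ann. Acad. Sci. Fenn. Math.* **42** (2017), 487–496.

[2] BOREL, A., *Seminar on Transformation Groups*, Annals of Mathematics Studies 46, Princeton University Press, 1960.

[3] BREDON, G. E., “Orientation in generalized manifolds and applications to the theory of transformation groups,” *Michigan Math. J.* **7** (1960), 35–64.

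[4] BROWN, K. S., *Cohomology of Groups*, Springer-Verlag, 1982.

[5] DIAO, R., DAI, Y.-H., AND ZHANG, L., “Stability for Nash equilibrium problems,” arXiv:2405.11266.

[6] DONTCHEV, A. L., AND ROCKAFELLAR, R. T., “Characterizations of strong regularity for variational inequalities over polyhedral convex sets,” *SIAM J. Optimization* **6** (1996), 1087–1105.

[7] JOHN, F., “On quasi-isometric mappings, I,” *Comm. Pure Appl. Math.* **21** (1968), 77–110.

[8] KUMMER, B., “Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization,” *J. Optim. Theory Appl.* **70** (1991).

[9] KUHN, D., AND LÖWEN, R., “Piecewise affine bijections of $\mathbb R^n$, and the equation $Sx^+-Tx^-=y$,” *Linear Algebra Appl.* **96** (1987), 109–129.

[10] LEVY, A. B., POLIQUIN, R. A., AND ROCKAFELLAR, R. T., “Stability of locally optimal solutions,” *SIAM J. Optimization* **10** (2000), 580–604.

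[11] LUIRO, H., “On the differentiability of directionally differentiable functions and applications,” arXiv:1208.3971.

[12] MA, J., AND SUN, D., “The Aubin property for generalized equations over $C^2$-cone reducible sets,” arXiv:2509.14194, version of August 2026.

[13] MARTIO, O., AND VÄISÄLÄ, J., “Elliptic equations and maps of bounded length distortion,” *Math. Ann.* **282** (1988), 423–443.

[14] OUYANG, W., AND MILZAREK, A., “From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials,” arXiv:2611.17164.

[15] POLIQUIN, R. A., AND ROCKAFELLAR, R. T., “Tilt stability of a local minimum,” *SIAM J. Optimization* **8** (1998), 287–299.

[16] PREISS, D., “Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities,” *Ann. of Math.* **125** (1987), 537–643.

[17] RICKMAN, S., *Quasiregular Mappings*, Springer-Verlag, 1993.

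[18] ROBINSON, S. M., “Strongly regular generalized equations,” *Math. of Operations Research* **5** (1980), 43–62.

[19] ROBINSON, S. M., “Normal maps induced by linear transformations,” *Math. of Operations Research* **17** (1992), 691–714.

[20] ROCKAFELLAR, R. T., “Variational analysis of Nash equilibrium,” *Vietnam J. Math.* **46** (2018), 73–85.

[21] SWAN, R. G., “The $p$-period of a finite group,” *Illinois J. Math.* **4** (1960), 341–346.

[22] TANG, L., AND ZHANG, L., “Stability of Lagrangian generalized Nash equilibriums,” arXiv:2605.07173.
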